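\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}

\title{The Strongly Stable Matching Problem\\ with Closures and Integer Salaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study two-sided markets in which preferences may contain ties, salaries are integers, and some hospitals close when they are unmatched. A closed hospital takes no part in blocking. Each hospital offers one post, doctors have gross substitutes valuations over sets of posts, and utilities are quasi-linear. Salary ranges are written in binary, so the usual ascending processes can take exponentially many steps.

We prove that the existence of a strongly stable outcome can be decided, and a doctor-optimal one found, in polynomial time if every hospital may close, if none may close, or, more generally, if the preferences are separated. We also compute in polynomial time the prices at which the classical ascending auction for strong substitutes stops when all goods share one increment and the valuations need not be multiples of it. Both algorithms call a recent polynomial-time algorithm for fixed points of maps that are nonexpansive in the maximum norm.

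Two hardness results complement the algorithms. For unit-demand doctors, the problem in which every hospital may close is polynomial-time equivalent to solving mean payoff games. With two different increments given in binary, it is NP-complete to decide whether some envy-free price vector gives every unit-demand bidder positive utility.
\end{abstract}

\section{Introduction}

This paper is about matching doctors to hospitals when agents may be indifferent between their options. A matching is \emph{strongly stable} if no doctor and hospital can pair up so that one of them gains and the other does not lose. Such a matching need not exist. Kamiyama~\cite{Kamiyama24} relaxed the concept by fixing a set $S$ of hospitals that close when unmatched and can then no longer be claimed. He showed that the existence problem is NP-complete in general. He also showed that it is polynomial-time solvable if every doctor ranks the hospitals outside $S$ above those in $S$. Such preferences are called \emph{separated}. This case contains both the strongly stable matching problem ($S=\emptyset$) and the envy-free matching problem (every hospital may close).

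Closures also arise, under another name, in markets where money comes in whole units. Let two bidders, each wanting one good, value good~1 at $W+\frac12$ and good~2 at $W$, for a large integer $W$. The prices $(\frac12,0)$ clear this market. At integer prices, however, the bidders always want the same good. An ascending auction with increment $1$ therefore raises the two prices in turn until it reaches $(W+1,W)$. Good~1 ends up unsold although it was in demand, just like a closed hospital.

The example shows two difficulties. The auction takes exponentially many rounds in the input size. Moreover, its outcome is far from every competitive equilibrium, so computing an equilibrium does not tell us where the auction stops. We ask whether such outcomes can be computed efficiently. To this end, we add integer salaries to the model with closures, and we allow a doctor to hold several posts under a gross substitutes valuation. Utilities are quasi-linear throughout.

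We obtain the following results.
\begin{itemize}
\item
Under separated preferences, we decide in polynomial time whether a stable outcome exists, and we find a doctor-optimal one if so (Theorem~\ref{theorem:separate}). Ties are arbitrary, and each pair has its own salary range. If every hospital may close, a doctor-optimal outcome always exists. If none may close, the algorithm decides whether the discrete strict core of Kelso and Crawford~\cite{KelsoC82} is non-empty, for quasi-linear workers.
\item
For strong substitutes valuations and supplies given in binary, we compute the least envy-free integer price vector in polynomial time (Theorem~\ref{theorem:auction}). This is the vector at which the standard ascending auction with increment $1$ stops. The valuations may be arbitrary rationals.
\item
If doctors are unit-demand and every hospital may close, then our problem is polynomial-time equivalent to solving mean payoff games (Theorem~\ref{theorem:equivalence}).
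\item
If the goods have two different increments, then the auction problem becomes NP-complete, even for unit-demand bidders (Theorem~\ref{theorem:hardness}).
\end{itemize}

The polynomial bounds rest on one recent external result, a fixed point algorithm that we quote as Theorem~\ref{theorem:fixed}. Our part is to reduce the market problems to it. The equivalence with mean payoff games explains why we need such a tool: every polynomial-time algorithm for our problem solves those games, which had no known polynomial-time algorithm before 2026.

\paragraph{Related work.}

Irving~\cite{Irving94} introduced strong stability and gave a polynomial-time algorithm for it. Faster algorithms and extensions to capacities and matroids appear in \cite{KavithaMMP07,Kamiyama22}. Gan, Suksompong, and Voudouris~\cite{GanSV19} solved the envy-free matching problem. These papers, like \cite{Kamiyama24}, have no money.

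Discrete salaries go back to Crawford and Knoer~\cite{CrawfordK81} and Kelso and Crawford~\cite{KelsoC82}. Their processes break ties and move one unit at a time. Chen, Deng, and Ghosh~\cite{ChenDG10} computed strongly stable outcomes in polynomial time for unit-demand buyers with budgets and continuous prices. D\"utting, Henzinger, and Weber~\cite{DuttingHW13} proved that bidder-optimal envy-free outcomes exist for unit-demand bidders with general, possibly discontinuous, utilities.

The auctions that we study are due to Demange, Gale, and Sotomayor~\cite{DemangeGS86}, Gul and Stacchetti~\cite{GulS00}, and Ausubel~\cite{Ausubel06}. If the valuations are multiples of the increment, then the final prices minimize a discrete convex function and can be found in polynomial time (see \cite{Murota03,MurotaSY16}). Zhou and Serizawa~\cite{ZhouS20} pointed out that the auction may overshoot badly otherwise. We know of no earlier polynomial bound or hardness result for that case.

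Mean payoff games have long been known to lie in ${\rm NP}\cap{\rm coNP}$~\cite{ZwickP96}. In 2026, quasi-polynomial algorithms were found for these games~\cite{OpenAI26} and for fixed points of nonexpansive maps~\cite{SoleymaniF26}, and polynomial bounds followed (see \cite{LuXF26,Explicit26}).

We borrow several techniques. Copying edges at several levels is a familiar device in stable matching~\cite{Kavitha14,Yokoi21}, and our bound on the levels uses the approximate complementary slackness of auction algorithms~\cite{Bertsekas88}. Grigoriev and Podolskii~\cite{GrigorievP15} duplicated variables to reduce mean payoff games to tropical linear systems, and our twin bidders play a similar role. Nguyen and Pak~\cite{NguyenP17} used continued fractions in hardness proofs.

\section{Problem Formulation}
\label{section:formulation}

We write $\one$ for the all-ones vector and $\chi_Y$ for the characteristic vector of a set $Y$. We put $x(Y):=\sum_{i\in Y}x_i$. Inequalities, roundings, and the operations $\vee$ (maximum) and $\wedge$ (minimum) on vectors are coordinatewise.

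An instance consists of a simple bipartite graph $G=(D,H;E)$ without isolated vertices, a set $S\subseteq H$, and the data described below. The elements of $D$ are \emph{doctors}, and those of $H$ are \emph{hospitals}. Let $m:=|E|$, and let $E(v)$ be the set of edges at a vertex $v$.

Each edge $e=(d,h)$ has an integer $L_e\ge0$ and a rational number $b_e$. A \emph{contract} is a pair $(e,k)$ with $k\in\{0,1,\dots,L_e\}$. It employs $d$ at $h$ for a salary $k$ units below the highest salary allowed on $e$. We call $k$ the \emph{price} of the contract. The utility of $h$ is $u_h(e,k):=b_e+k$, and $u_h(\emptyset):=-\infty$.

Each doctor $d$ has a valuation $f_d\colon 2^{E(d)}\to\mathbb{Q}\cup\{-\infty\}$ with $f_d(\emptyset)=0$. A \emph{bundle} of $d$ is a set $Y$ of contracts on distinct edges of $E(d)$. If $A$ is its set of edges, then $u_d(Y)$ is $f_d(A)$ minus the total price of $Y$. We assume the gross substitutes property in its exchange form, that is, M$^\natural$-concavity~\cite{FujishigeY03,Murota03}.
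\begin{description}
\item[(GS)]
For all $A,B\subseteq E(d)$ and $e\in A\setminus B$, there is $Z\subseteq B\setminus A$ with $|Z|\le1$ and
\[
f_d(A)+f_d(B)\le f_d((A-e)\cup Z)+f_d((B+e)\setminus Z).
\]
\end{description}
A doctor is \emph{unit-demand} if $f_d(A)=-\infty$ whenever $|A|\ge2$. Such valuations satisfy (GS).

The valuations are given by value oracles. We are also given positive integers $Q$ and $W$ such that every $b_e$ and every finite value of $f_d$ is a multiple of $1/Q$ of absolute value at most $W$. All numbers are written in binary. For any edge prices, a best bundle can be found in polynomial time~\cite{Murota03}.

An \emph{outcome} $\mu$ is a set of contracts with at most one contract at each hospital. We write $\mu(v)$ for the part of $\mu$ that involves $v$. A hospital $h$ is \emph{closed} in $\mu$ if $h\in S$ and $\mu(h)=\emptyset$. A bundle $Y$ of a doctor $d$, possibly empty, \emph{blocks} $\mu$ if the following conditions hold.
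\begin{description}
\item[(B1)] No contract of $Y$ involves a closed hospital.
\item[(B2)] $u_d(Y)\ge u_d(\mu(d))$, and $u_h(y)\ge u_h(\mu(h))$ for each $y\in Y$ and its hospital $h$.
\item[(B3)] At least one inequality in (B2) is strict.
\end{description}
An outcome is \emph{stable} if no bundle blocks it. A stable outcome is \emph{doctor-optimal} if no stable outcome gives any doctor a higher utility. The model of \cite{Kamiyama24} is the case where $L_e=0$ for all $e$ and all doctors are unit-demand with positive values.

We also use the language of auctions. In an \emph{auction instance}, $D$ is a set of bidders and $H$ is a set of goods. Good $h$ has an integer supply $q_h\ge1$ and an integer increment $\kappa_h\ge1$. Bidder $d$ has an M$^\natural$-concave (strong substitutes) valuation $f_d$ on the integer vectors $0\le x\le q$, with $f_d(0)=0$. It is given by an oracle, with $Q$ and $W$ as above. For a price vector $p$, the \emph{utility} of $d$ is
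\[
V_d(p):=\max_x\,(f_d(x)-p\cdot x),
\]
and $\Delta_d(p)$ is the set of maximizers. A vector $p\ge0$ with $p_h\in\kappa_h\Z$ for all $h$ is \emph{envy-free} if there are $x_d\in\Delta_d(p)$ with $\sum_d x_d\le q$. Unsold goods may have positive prices.

When all supplies and increments are $1$, this is our problem with $G$ complete, $S=H$, $b_e=0$, and $L_e=W+1$. Indeed, an allocation at envy-free prices is stable, since a doctor can make a hospital better off only by paying more than the current price. Conversely, a stable outcome is an allocation at envy-free prices once every closed hospital is priced at $W+1$.

\section{Hardness}

In this section, all bidders are unit-demand and all supplies are $1$. The \emph{positive utility problem} asks whether some envy-free vector gives every bidder positive utility.

\begin{theorem}\label{theorem:hardness}
The positive utility problem has the following properties.
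\begin{description}
\item[(i)] Mean payoff games reduce in polynomial time to its instances in which all increments are $1$.
\item[(ii)] It is {\rm NP}-complete, even if the increments take only two values, which are part of the input.
\end{description}
\end{theorem}

A \emph{min-system} has variables $x_i\in\kappa_i\Z$ and finitely many constraints
\begin{equation}\label{eq:min}
x_i\ge\min\{x_j+c \mid (j,c)\in I\},
\end{equation}
where $I$ is a non-empty list of \emph{terms} with integer constants $c$. We may assume that $x_i$ does not occur on the right-hand side, since it can be replaced there by a new variable $x_i'\ge x_i$.

We use two known facts about the case where all $\kappa_i$ are $1$ (see \cite{MohringSS04,BezemNR10} and \cite[Sections~2.3 and~3]{GrigorievP15}). Solvability is polynomial-time equivalent to deciding the winner of a mean payoff game, already for constraints $x_i\ge\min\{x_j,x_k\}+c$. A solvable system of this form has a solution between $0$ and the sum of the absolute values of its constants.

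\begin{lemma}\label{lemma:gadget}
Suppose that we are given a min-system and an integer $B$ such that the system, if solvable, has a solution with all values in $[0,B]$. Then we can construct in polynomial time an instance of the positive utility problem, with increments among the $\kappa_i$, whose answer is yes exactly when the system is solvable.
\end{lemma}
\begin{proof}
Every good has a variable as its \emph{type}, and goods of type $i$ have increment $\kappa_i$. We create one good of each type. For each constraint \eqref{eq:min}, we create two \emph{twin} bidders, and for each twin and each term $(j,c)\in I$ we create an \emph{own} good of type $j$.

Give the goods distinct numbers $\eta_g\in(0,\frac12)$, and let $U:=B+1+\max|c|$. A twin of \eqref{eq:min} values its own good $g$ for the term $(j,c)$ at $U-c+\eta_g$. It values every good $g$ of type $i$ at $U-\eta_g$, and all other goods at $0$.

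Let $x$ be a solution in $[0,B]$, and price all goods of type $i$ at $x_i$. A twin of \eqref{eq:min} gets more than $U-x_i>0$ from its best own good, and less than $U-x_i$ from any other good. So each bidder demands an own good, and the prices are envy-free.

Conversely, take an envy-free vector $p$ with positive utilities and a corresponding allocation. Let $x_i$ be the lowest price of a good of type $i$. The twins of \eqref{eq:min} have the same unique favorite among the goods of type $i$, and at most one of them receives it. The other receives an own good $g'$, say for the term $(j,c)$. For every good $g$ of type $i$, we then have
\[
p_g\ge p_{g'}+c-\eta_g-\eta_{g'}>p_{g'}+c-1 .
\]
Prices are integers, so $p_g\ge p_{g'}+c\ge x_j+c$. Hence $x$ satisfies \eqref{eq:min}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:hardness}]
Part (i) follows from Lemma~\ref{lemma:gadget} and the two facts above. The problem is in NP because a price above $W$ can be lowered to the first grid point above $W$.

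For NP-hardness, take a CNF formula in the variables $\alpha_1,\dots,\alpha_n$. Let $\varphi_1=\varphi_2=1,\varphi_3=2,\dots$ be the Fibonacci numbers. Put $N:=4n+1$, $\kappa:=\varphi_{N+1}$, and $\kappa':=\varphi_N$. For odd $k$ with $3\le k\le N-2$, define
\[
P_k:=\{\xi\in\Z \mid (\kappa\xi \bmod \kappa')<\varphi_{N-k+1}\}.
\]
The next claim is a case of the three gap theorem~\cite{Slater67}.

\begin{claim}\label{claim:gap}
Consecutive elements of $P_k$ differ by $\varphi_k$ or $\varphi_{k+1}$.
\end{claim}
\begin{proof}
Let $r:=\varphi_{N-k}$ and $s:=\varphi_{N-k-1}$. Standard Fibonacci identities give
\[
\kappa\varphi_k\equiv r,\qquad \kappa\varphi_{k+1}\equiv -s \pmod{\kappa'},\qquad
s\varphi_k+r\varphi_{k+1}=\kappa'.
\]
Start at $\xi=0$. Add $\varphi_k$ if the residue of $\kappa\xi$ is less than $s$, and add $\varphi_{k+1}$ otherwise. We stay in $P_k$, and each step adds $r$ to the residue modulo $r+s$. Since $\gcd(r,s)=1$, the first $r+s$ steps start from all $r+s$ residues, and so they advance $\xi$ by exactly $\kappa'$. Since $\gcd(\kappa,\kappa')=1$, the set $P_k$ has exactly $r+s$ elements in each period $\kappa'$. Thus the walk skips none of them.
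\end{proof}

With $\alpha_j$ we associate $k:=4j-1$ and $w:=\lfloor\varphi_k/2\rfloor$. For a literal $\ell$ of $\alpha_j$, let $[s_\ell,t_\ell]$ be $[0,w-1]$ if $\ell$ is positive and $[w,2w-1]$ if it is negative. Put $\Xi_\ell:=P_k+[s_\ell,t_\ell]$. By Claim~\ref{claim:gap}, the sets of the two literals of $\alpha_j$ are disjoint, and any $\varphi_{k+2}$ consecutive integers include $w$ consecutive integers from each of them.

Since $\lfloor\varphi_{k+4}/2\rfloor\ge\varphi_{k+2}$, we can choose nested intervals for $j=n,n-1,\dots,1$. Hence, for every truth assignment, some integer $\xi\in[0,\kappa')$ lies in $\Xi_\ell$ for all true literals $\ell$.

Our min-system has a variable $x\in\kappa\Z$, and variables $y_\ell\in\kappa\Z$ and $y'_\ell\in\kappa'\Z$ for each literal $\ell$. For each literal $\ell$, with its index $k$, and each clause $C$, the constraints are
\[
y_\ell\ge y'_\ell,\qquad
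y'_\ell\ge y_\ell-\varphi_{N-k+1}+1,\qquad
y_\ell\ge x-\kappa t_\ell,\qquad
x\ge\min_{\ell\in C}\,(y_\ell+\kappa s_\ell).
\]
The first two can be met by some $y'_\ell$ exactly when $y_\ell/\kappa\in P_k$. In any solution, the last two then show that each clause has a literal $\ell$ with $x/\kappa\in\Xi_\ell$. These literals are consistent, so the formula is satisfiable.

Conversely, take $\xi$ for a satisfying assignment. Put $x:=\kappa\xi$, and let $y_\ell/\kappa$ be the least element of $P_k$ that is at least $\xi-t_\ell$. Together with the corresponding $y'_\ell$, this is a solution. Adding $2\kappa\kappa'$ to all variables moves it into $[0,4\kappa\kappa']$, and Lemma~\ref{lemma:gadget} applies.
\end{proof}

\section{Useful Lemmas}

We quote the following result in the form stated by Lu, Xiao, and Fang.

\begin{theorem}[{see \cite[Lemma~4]{LuXF26}}]\label{theorem:fixed}
Let $g\colon[-1,1]^n\to[-1,1]^n$ be nonexpansive in the maximum norm and given by a dyadic evaluation oracle. A dyadic point $x$ with $\|g(x)-x\|_\infty\le2^{-r}$ can be found in time polynomial in $n$ and $r$.
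\end{theorem}

The algorithm of Soleymani and Farina~\cite{SoleymaniF26} can be used in its place, and then our running times become quasi-polynomial.

We say that a map $\Psi$ on integer vectors \emph{has property {\rm (N)}} if, for every integer $c\ge0$,
\[
z'\le z+c\one \quad\Longrightarrow\quad \Psi(z')\le\Psi(z)+c\one .
\]
The case $c=0$ says that $\Psi$ is monotone.

\begin{lemma}\label{lemma:lfp}
Let $\Psi\colon\{0,\dots,K\}^n\to\{0,\dots,K\}^n$ have property {\rm (N)}. Given an oracle for $\Psi$, its least fixed point $z^\ast$ can be computed in time polynomial in $n$ and $\log K$.
\end{lemma}
\begin{proof}
Extend $\Psi$ to $\Z^n$ by first clipping each coordinate to $[0,K]$. This preserves (N), so we may also assume that $K$ is a power of two. For $x\in\mathbb{R}^n$, define
\[
F(x):=\int_0^1\Psi(\lfloor x+s\one\rfloor)\,ds .
\]
The map $F$ is monotone, agrees with $\Psi$ on $\Z^n$, and can be evaluated exactly with $n+1$ oracle calls. For $0\le c\le1$,
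\[
F(x+c\one)-F(x)=\int_0^c\bigl(\Psi(\lfloor x+s\one\rfloor+\one)-\Psi(\lfloor x+s\one\rfloor)\bigr)\,ds\le c\one .
\]
So $F(x+c\one)\le F(x)+c\one$ for all real $c\ge0$, and $F$ is nonexpansive.

Let $\eta$ be the largest power of two that is at most $1/(8nK^2)$. Applying Theorem~\ref{theorem:fixed} to $(1-\eta)F$ on a rescaled cube, we find $x\in[0,K]^n$ with $\|(1-\eta)F(x)-x\|_\infty\le\eta/4$.

Let $c:=\max_i(x_i-z^\ast_i)$. If $c>0$, then $x\le(1-\eta)(z^\ast+c\one)+(\eta/4)\one$. This gives $c\le(1-\eta)c+\eta/4$, so $c\le1/4$.

In the other direction, $x\ge F(x)-2\eta K\one$. By induction, $x\ge\Psi^j(0)-2j\eta K\one$ for all $j\ge0$. The sequence $\Psi^j(0)$ increases to $z^\ast$ within $nK$ steps, so $x\ge z^\ast-\frac14\one$. Rounding $x$ to the nearest integer vector gives $z^\ast$.
\end{proof}

We call an instance \emph{separated} if it satisfies the following condition.
\begin{description}
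\item[($\star$)]
Every doctor who has neighbors in both $S$ and $H\setminus S$ is unit-demand, and strictly prefers each contract with a hospital in $H\setminus S$ to each contract with a hospital in $S$.
\end{description}
If $S=\emptyset$ or $S=H$, then ($\star$) holds for arbitrary gross substitutes valuations.

The next lemma is the main step of our algorithm. It takes the place of the preprocessing lemma in \cite{Kamiyama24}, and we prove it in Section~\ref{section:pre-process}.

\begin{lemma}\label{lemma:pre-process}
We can compute in polynomial time an outcome $\mu$ and a set $H^\circ\subseteq H$ such that the following conditions hold, where $\sigma$ is any stable outcome.
\begin{description}
\item[(R1)] Every hospital matched in $\mu$ belongs to $H^\circ$.
\item[(R2)] Every bundle that satisfies {\rm (B2)} and {\rm (B3)} with respect to $\mu$ involves a hospital of $H^\circ$ that is unmatched in $\mu$.
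\item[(R3)] $u_d(\mu(d))\ge u_d(\sigma(d))$ for every doctor $d$.
\item[(R4)] Every hospital in $H^\circ\setminus S$ is matched in $\sigma$.
\item[(R5)] Under {\rm ($\star$)}, $\mu$ matches at least as many hospitals of $H\setminus S$ as $\sigma$ does.
\end{description}
If all doctors are unit-demand, then an oracle for mean payoff games can be used instead of Theorem~\ref{theorem:fixed}.
\end{lemma}

As in \cite{Kamiyama24}, we single out the hospitals that cause trouble. A hospital is \emph{critical} if it belongs to $H^\circ\setminus S$ and is unmatched in $\mu$.

\begin{lemma}\label{lemma:no_critical}
If no hospital is critical, then $\mu$ is a doctor-optimal stable outcome.
\end{lemma}
\begin{proof}
Every unmatched hospital of $H^\circ$ is closed. By (R2), a bundle satisfying (B2) and (B3) therefore violates (B1). So $\mu$ is stable, and it is doctor-optimal by (R3).
\end{proof}

\section{Separated Preferences}

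For separated instances, we use Algorithm~\ref{alg:separate}.

\begin{algorithm}[h]
Compute $\mu$ and $H^\circ$ by Lemma~\ref{lemma:pre-process}.\\
\eIf{some hospital is critical}{Return {\bf No}.}{Return $\mu$.}
\caption{Algorithm for separated instances}
\label{alg:separate}
\end{algorithm}

\begin{lemma}\label{lemma:no}
If {\rm ($\star$)} holds and some hospital is critical, then no outcome is stable.
\end{lemma}
\begin{proof}
Suppose that $\sigma$ is stable. By (R1) and (R4), $\sigma$ matches the critical hospital as well as every hospital of $H\setminus S$ that $\mu$ matches. This contradicts (R5).
\end{proof}

\begin{theorem}\label{theorem:separate}
Under {\rm ($\star$)}, Algorithm~\ref{alg:separate} decides in polynomial time whether a stable outcome exists, and returns a doctor-optimal one if so. If $S=H$, then it always returns an outcome.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lemma:pre-process}, \ref{lemma:no_critical}, and \ref{lemma:no}. When $S=H$, no hospital can be critical.
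\end{proof}

\subsection{Strict cores and mean payoff games}

First, let $S=\emptyset$. Read our doctors as the firms of Kelso and Crawford~\cite{KelsoC82}, our hospitals as their workers, and the price of a contract as the salary above its minimum. An allocation is in the \emph{discrete strict core} if it is individually rational and no firm and set of workers can, at permitted salaries, make one of themselves better off and none worse off.

To represent unemployment, give each worker a private dummy firm with one contract, of utility $0$ for both sides. This contract blocks exactly when the worker is unmatched or has negative utility. So the stable outcomes correspond to the allocations in the discrete strict core. Hence Theorem~\ref{theorem:separate} decides in polynomial time whether that core is empty, provided that workers are quasi-linear and salaries lie in given intervals of integers.

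Next, let $S=H$. For unit-demand doctors, we can identify the complexity exactly, without using Theorem~\ref{theorem:fixed}.

\begin{theorem}\label{theorem:equivalence}
For unit-demand doctors and $S=H$, computing a doctor-optimal stable outcome is equivalent to solving mean payoff games under polynomial-time Turing reductions.
\end{theorem}
\begin{proof}
The last sentence of Lemma~\ref{lemma:pre-process} gives one direction. For the other, consider an auction instance with unit supplies and increments. By Section~\ref{section:formulation}, a doctor-optimal outcome gives each bidder the highest utility attainable at any envy-free vector. It therefore solves the positive utility problem, and Theorem~\ref{theorem:hardness}(i) applies.
\end{proof}

\section{Ascending Auctions}

We now consider auction instances with arbitrary supplies in which all increments are $1$. For an integer vector $p\ge0$ and a set $Y\subseteq H$, define
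\[
\rho_p(Y):=q(Y)-\sum_{d\in D}\min\{x(Y)\mid x\in\Delta_d(p)\}.
\]
The set $Y$ is \emph{overdemanded} if $\rho_p(Y)<0$.

We use the following standard facts~\cite{Murota03} (see also \cite{GulS00,MurotaSY16}). The sets $\Delta_d(p)$ are M$^\natural$-convex. Consequently $\rho_p$ is submodular, and $p$ is envy-free if and only if no set is overdemanded. The function $\Lambda(p):=q\cdot p+\sum_dV_d(p)$ can be evaluated in polynomial time and is L$^\natural$-convex. That is, for all real vectors $r,r'$ and all $c\ge0$,
\begin{equation}\label{eq:L}
\Lambda(r)+\Lambda(r')\ge\Lambda(r\wedge(r'+c\one))+\Lambda((r-c\one)\vee r').
\end{equation}

Put $\delta:=1/(Q(1+q(H)))$. Utilities at $p$ are multiples of $1/Q$, so $\Delta_d(p+\delta\chi_Y)\subseteq\Delta_d(p)$. Hence
\begin{equation}\label{eq:rho}
\Lambda(p+\delta\chi_Y)=\Lambda(p)+\delta\rho_p(Y).
\end{equation}
Thus the unique minimal minimizer $X(p)$ of $\rho_p$ can be found in polynomial time by submodular function minimization. It is empty exactly when $p$ is envy-free.

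An \emph{ascending auction} starts at $p=0$. As long as $X(p)\ne\emptyset$, it adds $1$ to the prices in some non-empty subset of $X(p)$. One rule raises all of $X(p)$~\cite{GulS00,Ausubel06}. Another raises a minimal overdemanded set $Y$~\cite{DemangeGS86}. Such a set lies in $X(p)$, because submodularity gives $\rho_p(Y\cap X(p))\le\rho_p(Y)<0$.

\begin{lemma}\label{lemma:auction}
The map $\Psi(p):=p+\chi_{X(p)}$ has property {\rm (N)}.
\end{lemma}
\begin{proof}
Let $p\le p'+c\one$, and write $X:=X(p)$, $X':=X(p')$, and $J:=\{h\mid p_h=p'_h+c\}$. It suffices to show that $X\cap J\subseteq X'$. Apply \eqref{eq:L} to $r:=p+\delta\chi_X$ and $r':=p'+\delta\chi_{X'}$. By \eqref{eq:rho},
\[
\rho_p(X)+\rho_{p'}(X')\ge\rho_p(X\setminus(J\setminus X'))+\rho_{p'}(X'\cup(X\cap J)).
\]
Since $X'$ minimizes $\rho_{p'}$, the set $X\setminus(J\setminus X')$ minimizes $\rho_p$. The minimality of $X$ gives $X\cap J\subseteq X'$.
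\end{proof}

\begin{theorem}\label{theorem:auction}
In an auction instance whose increments are all $1$, there is a least envy-free price vector. Every ascending auction stops at this vector, and it can be computed in polynomial time.
\end{theorem}
\begin{proof}
The envy-free vectors are the fixed points of $\Psi$. No bidder demands a good of price $W+1$, so such a good is not in $X(p)$. Hence $\Psi$ maps $\{0,\dots,W+1\}^H$ to itself, and Lemmas~\ref{lemma:lfp} and \ref{lemma:auction} give its least fixed point $p^\ast$ in polynomial time.

If $p$ is below an envy-free vector, then so is $\Psi(p)$, by monotonicity. Thus $p^\ast$, which is the limit of $\Psi^j(0)$, is the least envy-free vector. For the same reason, an ascending auction never exceeds $p^\ast$. It stops only at an envy-free vector, so it stops at $p^\ast$.
\end{proof}

\section{Proof of Lemma~\ref{lemma:pre-process}}
\label{section:pre-process}

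We first remove the ties by splitting each contract into copies with slightly different prices. We then show that one set of rejected copies determines $\mu$ and $H^\circ$. Finally, we compute this set with Lemma~\ref{lemma:lfp}.

\subsection{Thresholds and copies}

Let $e\in E(d)$, and let $\pi$ assign to each edge a price in $\mathbb{R}\cup\{+\infty\}$. Define
\[
V^+_e(\pi):=\max_{e\in A\subseteq E(d)}\bigl(f_d(A)-\pi(A-e)\bigr),\qquad
V^-_e(\pi):=\max_{A\subseteq E(d)-e}\bigl(f_d(A)-\pi(A)\bigr).
\]
The \emph{threshold} $\tau_e(\pi):=V^+_e(\pi)-V^-_e(\pi)$ is the price below which $d$ wants $e$. It may be $-\infty$, and it can be computed in polynomial time.

\begin{lemma}\label{lemma:threshold}
If $c\ge0$ and $\pi'\le\pi+c\one$, then $\tau_e(\pi')\le\tau_e(\pi)+c$.
\end{lemma}
\begin{proof}
We may assume that $\tau_e(\pi')$ is finite. Let $A$ attain $V^+_e(\pi')$, let $B$ attain $V^-_e(\pi)$, and take $Z$ from (GS). Evaluating $(A-e)\cup Z$ at $\pi'$ and $(B+e)\setminus Z$ at $\pi$, we get
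\[
V^+_e(\pi')+V^-_e(\pi)\le V^-_e(\pi')+V^+_e(\pi)+\pi'(Z)-\pi(Z).
\]
The last difference is at most $c$, because $|Z|\le1$.
\end{proof}

Number the edges $e_1,\dots,e_m$, and put
\[
M:=(m+1)^2+1,\qquad \varepsilon:=\frac{1}{2Qm(M+1)}.
\]
A \emph{track} is a pair $t=(e_j,i)$, where the integer $i\in[-m-2,M]$ is its \emph{level}. Its \emph{offset} is $\theta_t:=i+2^{-j}$. The \emph{bottom} level $-m-2$ and the \emph{top} level $M$ are called \emph{extreme}. The set $T$ of tracks has size $O(m^3)$.

For each track $t$ on $e$, the contract $(e,k)$ has a \emph{copy} $(t,k)$ with \emph{perturbed price} $k+\varepsilon\theta_t$. Perturbed utilities are defined with these prices. They have two properties.
\begin{description}
\item[(P1)] Every strict preference between contracts or bundles also holds between their copies.
\item[(P2)] A hospital is never indifferent between two copies. A doctor is never indifferent between two bundles of copies that have finite utility and different edge sets.
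\end{description}
For (P1), note that finite utilities are multiples of $1/Q$ and are perturbed by less than $1/(2Q)$. For (P2), note that distinct tracks have distinct offsets, and that the perturbed utility of a bundle modulo $\varepsilon$ determines its edge set.

Let $R$ be a set of copies, which we think of as rejected. Let $\pi_e(R)$ be the lowest perturbed price of a copy on $e$ outside $R$, or $+\infty$ if there is none. Each doctor $d$ has a unique best bundle $C_d(R)$ of copies outside $R$. We call its members \emph{chosen}.

A copy on $e$ with perturbed price $r$ is \emph{proposed} under $R$ if
\[
r\le\pi_e(R)\quad\text{and}\quad r<\tau_e(\pi(R)).
\]
A copy outside $R$ is proposed exactly when it is chosen. By Lemma~\ref{lemma:threshold}, a proposed copy remains proposed when $R$ grows. In particular, a chosen copy remains chosen until it enters $R$.

\begin{lemma}\label{lemma:size}
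If $R\subseteq R'$, then $|C_d(R')|\le|C_d(R)|$.
\end{lemma}
\begin{proof}
We may assume that $R'$ adds one copy to $R$ and that this copy is in $C_d(R)$. Let $e$ be its edge, and let $A$ and $B$ be the edge sets of $C_d(R)$ and $C_d(R')$. Only the price of $e$ changes. If $e\in B$, then $A=B$ by (P2). Otherwise, take $Z$ from (GS). Then $(B+e)\setminus Z$ is optimal for the old prices, and $(A-e)\cup Z$ is optimal for the new ones. By (P2), $B=(A-e)\cup Z$.
\end{proof}

\subsection{Admissible sets}

We call $R$ \emph{admissible} if it satisfies the following conditions. Here and below, ``worse'' refers to the perturbed utility of the hospital.
\begin{description}
\item[(A1)] Together with any copy, $R$ contains all worse copies at the same hospital.
\item[(A2)] Every chosen copy has a non-extreme level, and it is the worst copy outside $R$ at its hospital.
\end{description}
By (A2), the contracts of the chosen copies form an outcome, which we denote by $\mu_R$.

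\begin{lemma}\label{lemma:sound}
Let $R$ be admissible, and let $Y$ be a bundle of $d$. Suppose that every hospital in $Y$ is matched in $\mu_R$ or has no copy in $R$. Then $Y$ does not satisfy both {\rm (B2)} and {\rm (B3)} with respect to $\mu_R$.
\end{lemma}
\begin{proof}
Suppose that it does, and let $y\in Y$ have hospital $h$. If $h$ strictly prefers $y$ to $\mu_R(h)$, then all copies of $y$ are outside $R$. If $h$ is indifferent, then the top copy of $y$ is better than the chosen copy at $h$, so it is outside $R$.

Let $k_e$ be the lowest price of a contract on $e$ that has a copy outside $R$. By (P1), $\mu_R(d)$ maximizes $u_d$ among the bundles of such contracts. By (B2), so does $Y$. Hence both bundles use the prices $k_e$, and their edge sets $A$ and $B$, respectively, maximize $f_d(\cdot)-k(\cdot)$.

The strict inequality in (B3) must therefore belong to a hospital. Let $y=(e,k_e)\in Y$ be its contract. Then $e\in B\setminus A$. By (GS), the set $(A+e)\setminus Z$ is also a maximizer for some $Z\subseteq A$ with $|Z|\le1$.

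Add the bottom copy of $y$ to $C_d(R)$, and remove the copy on $Z$ if there is one. The unperturbed utility does not change. A bottom offset is negative and smaller than every non-extreme offset, so the perturbed utility increases. This contradicts the definition of $C_d(R)$.
\end{proof}

\begin{lemma}\label{lemma:complete}
For every stable outcome $\sigma$, there is an admissible set $R$ such that $\mu_R$ and $\sigma$ give each agent the same utility, and $R$ contains all copies at the hospitals unmatched in $\sigma$.
\end{lemma}
\begin{proof}
Let $H_\sigma$ be the set of hospitals matched in $\sigma$. A contract at $h\in H_\sigma$, and each of its copies, is \emph{tight} if the contract gives $h$ the same utility as $\sigma$. Initially, let $R$ consist of
\begin{itemize}
\item all copies at hospitals outside $H_\sigma$,
\item all copies of contracts that some $h\in H_\sigma$ finds worse than $\sigma(h)$, and
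\item all tight copies of the bottom level.
\end{itemize}
While some chosen copy $x$ is not the worst copy outside $R$ at its hospital $h$, we \emph{raise} $h$ by adding to $R$ all copies at $h$ that are worse than $x$. This process terminates, and (A1) holds throughout.

For $h\in H_\sigma$, let $\lambda_h$ be the offset of the worst copy outside $R$ at $h$. Initially, this copy is tight and $-m-1<\lambda_h<-m$. We show by induction that it is always tight and that $\lambda_h<(m+1)^2$.

Assume that this holds at the current step. Every tight contract at $h$ then has a copy outside $R$, and the cheapest such copy has its offset in $[\lambda_h,\lambda_h+1)$. In particular, the contracts of $\sigma(d)$ have copies outside $R$. By (P1), the contracts of $C_d(R)$ are at least as good for $d$ as $\sigma(d)$. They involve only hospitals in $H_\sigma$ and make none of them worse off. Since $\sigma$ is stable, these contracts are all tight and give $d$ the same utility as $\sigma(d)$.

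It follows that the total offset of $C_d(R)$ is at most that of the cheapest remaining copies of $\sigma(d)$. Let $n_h$ be the number of chosen copies at $h$. Summing over all doctors gives $\sum_h n_h\lambda_h\le\sum_h(\lambda_h+1)$, and hence
\begin{equation}\label{eq:slack}
\sum_{h\in H_\sigma}(n_h-1)\lambda_h\le m .
\end{equation}

Once $h$ has been raised, its worst copy outside $R$ is always chosen. So if $n_h=0$, then $h$ has never been raised, and its term in \eqref{eq:slack} exceeds $m$. Each other term is at least $-(n_h-1)(m+1)$, and $\sum_h n_h\le m$. Therefore every $h$ with $n_h\ge2$ satisfies
\[
\lambda_h\le m+m(m+1)=(m+1)^2-1 .
\]
A hospital about to be raised either has never been raised, so that $\lambda_h<0$, or has $n_h\ge2$. The raise makes a tight chosen copy the worst one outside $R$, and it increases $\lambda_h$ by less than $1$. This proves the induction step.

At termination, each chosen copy is the worst one outside $R$ at its hospital, and its level is not extreme. So $R$ is admissible and $n_h\le1$ for all $h$. Each term of \eqref{eq:slack} is now $0$ or greater than $m$. Thus $n_h=1$ for all $h\in H_\sigma$, and every agent has the same utility as in $\sigma$.
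\end{proof}

\subsection{The least admissible set}

For a track $t$ on $e$, write $L_t:=L_e$ and $b_t:=b_e$. For $z\in\Z^T$ with $0\le z_t\le L_t+1$, put
\[
R(z):=\{(t,k)\mid 0\le k<z_t\}.
\]
Define $\Phi(z)$ as follows. To obtain $R(\Phi(z))$ from $R(z)$, add, for every proposed copy $x$, all worse copies at its hospital, and also $x$ itself if its level is extreme.

The map $\Phi$ is monotone. Let $z^\ast$ be its least fixed point, which is the limit of $\Phi^j(0)$, and put $R^\ast:=R(z^\ast)$. Each step of this iteration preserves (A1), and being a fixed point implies (A2). So $R^\ast$ is admissible. Conversely, every admissible set is $R(z)$ for a fixed point $z$ of $\Phi$. Hence $R^\ast$ is contained in every admissible set.

Define $\mu:=\mu_{R^\ast}$. Let $H^\circ$ be the set of hospitals at which some copy is proposed under $R^\ast$.

\begin{lemma}\label{lemma:R}
The outcome $\mu$ and the set $H^\circ$ satisfy {\rm (R1)} to {\rm (R5)}.
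\end{lemma}
\begin{proof}
Chosen copies are proposed, which gives (R1). The iteration rejects copies only at hospitals that have a proposed copy, and proposals persist. So hospitals outside $H^\circ$ have no copy in $R^\ast$, and Lemma~\ref{lemma:sound} gives (R2).

Let $\sigma$ be stable, and take $R$ from Lemma~\ref{lemma:complete}. Since $R^\ast\subseteq R$, each doctor $d$ could choose $C_d(R)$ under $R^\ast$. Together with (P1), this gives (R3).

For (R4), suppose that $h\in H^\circ\setminus S$ is unmatched in $\sigma$. Some copy $x$ on an edge $e=(d,h)$ is proposed under $R^\ast$, and hence under $R$. All copies on $e$ are in $R$, so $V^-_e(\pi(R))$ is the perturbed utility of $C_d(R)$. Thus $x$ and some copies outside $R$ form a bundle that $d$ prefers to $C_d(R)$. Let $Y$ be its set of contracts. By (P1), $u_d(Y)\ge u_d(\sigma(d))$. The hospital $h$ is not closed in $\sigma$ and strictly gains. The other hospitals of $Y$ are matched in $\sigma$, and by (A2) and (P1) they do not lose. So $Y$ blocks $\sigma$, a contradiction.

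For (R5), recall that $\mu_R$ and $\sigma$ match the same hospitals. It suffices to show that each doctor $d$ chooses at least as many copies at $H\setminus S$ under $R^\ast$ as under $R$. If $d$ has no neighbor in $S$, this is Lemma~\ref{lemma:size}. If $d$ has no neighbor outside $S$, it is trivial. Otherwise, $d$ is unit-demand by ($\star$). A copy at $H\setminus S$ that $d$ chooses under $R$ is still available under $R^\ast$. It beats the empty bundle and, by ($\star$), every copy at $S$. So the choice of $d$ under $R^\ast$ is also at $H\setminus S$.
\end{proof}

\subsection{Computing the least admissible set}

We first write $\Phi$ explicitly. For a track $t$ on $e$ and edge prices $\pi$, put
\[
y_t(\pi):=\min\bigl\{L_t,\ \lfloor\pi_e-\varepsilon\theta_t\rfloor,\ \lceil\tau_e(\pi)-\varepsilon\theta_t\rceil-1\bigr\}.
\]
The copy $(t,k)$ is proposed under $R$ exactly when $0\le k\le y_t(\pi(R))$. For distinct tracks $t,t'$ at the same hospital, put
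\[
\beta_{tt'}:=\lceil b_t-b_{t'}+\varepsilon(\theta_t-\theta_{t'})\rceil .
\]
Let $\beta_{tt}$ be $1$ if the level of $t$ is extreme, and $0$ otherwise. Define the sets of active and remaining tracks by
\[
{\sf act}(z):=\{t\mid y_t(\pi(R(z)))\ge0\},\qquad {\sf rem}(z):=\{t\mid z_t\le L_t\}.
\]
Then
\[
\Phi(z)_{t'}=\max\Bigl\{z_{t'},\ \max_t\,\min\{L_{t'}+1,\ y_t(\pi(R(z)))+\beta_{tt'}\}\Bigr\},
\]
where $t$ ranges over the tracks of ${\sf act}(z)$ at the hospital of $t'$.

The map $\Phi$ may fail to have property (N), since it can jump when ${\sf act}(z)$ or ${\sf rem}(z)$ changes. We therefore freeze these two sets. Given a vector $0\le z^\circ\le z^\ast$, define
\begin{align*}
\pi^\circ_e(z)&:=\min\{z_t+\varepsilon\theta_t\mid t\in{\sf rem}(z^\circ)\text{ is a track on }e\},\\
\Psi(z)_{t'}&:=\max\Bigl\{z^\circ_{t'},\ \max_t\,\min\{L_{t'}+1,\ y_t(\pi^\circ(z))+\beta_{tt'}\}\Bigr\},
\end{align*}
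where $t$ now ranges over the tracks of ${\sf act}(z^\circ)$ at the hospital of $t'$. An empty minimum is $+\infty$, and an empty maximum is $-\infty$. With $K:=1+\max_eL_e$, the map $\Psi$ sends $\{0,\dots,K\}^T$ to itself.

\begin{lemma}\label{lemma:phase}
The map $\Psi$ has property {\rm (N)}, and its least fixed point $z'$ satisfies $z^\circ\le z'\le z^\ast$. If ${\sf act}(z')={\sf act}(z^\circ)$ and ${\sf rem}(z')={\sf rem}(z^\circ)$, then $z'=z^\ast$.
\end{lemma}
\begin{proof}
If $\tilde z\le z+c\one$ for an integer $c\ge0$, then $\pi^\circ(\tilde z)\le\pi^\circ(z)+c\one$. By Lemma~\ref{lemma:threshold}, $y_t(\pi^\circ(\tilde z))\le y_t(\pi^\circ(z))+c$. This gives (N).

Clearly $z'=\Psi(z')\ge z^\circ$. Since $z^\circ\le z^\ast$, we have ${\sf act}(z^\circ)\subseteq{\sf act}(z^\ast)$ and ${\sf rem}(z^\ast)\subseteq{\sf rem}(z^\circ)$. The second inclusion gives $\pi^\circ(z^\ast)\le\pi(R^\ast)$. Hence $\Psi(z^\ast)\le\Phi(z^\ast)=z^\ast$, and so $z'\le z^\ast$.

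If the two sets are unchanged at $z'$, then $\pi^\circ(z')=\pi(R(z'))$ and $\Phi(z')=z'\vee\Psi(z')=z'$. Thus $z^\ast\le z'$.
\end{proof}

We start with $z^\circ:=0$ and repeatedly replace $z^\circ$ by $z'$, which Lemma~\ref{lemma:lfp} computes in polynomial time. The set ${\sf act}$ only grows, and the set ${\sf rem}$ only shrinks. By Lemma~\ref{lemma:phase}, we reach $z^\ast$ within $2|T|+1$ rounds. From $z^\ast$, we obtain $\mu$ and $H^\circ$ by computing one best bundle per doctor and one threshold per edge.

Finally, suppose that all doctors are unit-demand. We may discard the edges of value $-\infty$. For $e\in E(d)$, we then have
\[
\tau_e(\pi)=\min\Bigl\{f_d(\{e\}),\ \min_{g\in E(d)-e}\bigl(\pi_g+f_d(\{e\})-f_d(\{g\})\bigr)\Bigr\}.
\]
Rounding commutes with taking minima. So $y_t(\pi^\circ(z))$ is a minimum of integer constants and of terms $z_s+c$ with $s\in T$ and $c\in\Z$.

Consequently, the conditions $\Psi(z)\le z$ and $0\le z\le K\one$ form a min-system with all increments $1$, once an extra variable is used as the origin for the constants. The vector $z'$ is its least solution. An upper bound on a coordinate is also a constraint of the form \eqref{eq:min}. Hence binary search on each coordinate finds $z'$ with polynomially many solvability tests, and each test reduces to a mean payoff game. Together with Lemma~\ref{lemma:R}, this proves Lemma~\ref{lemma:pre-process}.

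\end{document}
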